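# Car Dispatching and Pricing beyond Regularity: Matching Logarithmic Bounds in the Ironing Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridesharing platform must route its drivers and set one price per trip so as to maximize income minus driving cost. Zhao, Chen, Zhang and Zhou proved this problem NP-hard and solved it when every reward function is concave ("regular"). We remove that assumption. We measure irregularity by the ironing width $\omega\ge1$, which equals $1$ exactly on regular instances, and give a polynomial-time algorithm with approximation ratio $\omega\ln\omega/(\omega-1)\le1+\ln\omega$. For every fixed $\omega>1$, the ratio $1+\gamma\ln\omega$ is NP-hard to achieve, where $\gamma>0$ is an absolute constant. We also prove that Poisson demand with monotone-hazard-rate valuations is always regular, which settles the Gaussian-Poisson question of Zhao et al.

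## 1 Introduction

A ridesharing platform decides where its drivers go and what its riders pay. Fairness requires riders on the same trip to pay the same price, so serving one more rider may lower the fare of all the others. Zhao et al. [2022] modeled this as a circulation problem with non-linear rewards. Their main results are that the problem is NP-hard, and that it is solvable in polynomial time under a *regularity condition*: marginal rewards on every trip are non-increasing.

Very small markets can violate this condition. For example, if three riders value a trip at $10$, $5$ and $5$, the marginal incomes are $10$, $0$ and $5$. For such instances Zhao et al. suggest replacing each reward by its concave envelope ("ironing"), but prove no guarantee. The obstacle is the driving cost, because an error that is small relative to income can consume almost all the profit.

We measure irregularity by the *ironing width* $\omega$, the largest ratio $b/a$ over all ironed intervals $[a,b]$. Our contributions are the following.

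1. We give a polynomial-time algorithm with ratio $\omega\ln\omega/(\omega-1)\le1+\ln\omega$ on every instance (Theorem 2). The case $\omega=1$ is the optimality theorem of Zhao et al. For a given $\omega$, the ratio does not depend on the numbers of drivers, riders or states.
2. We prove a matching lower bound, up to a constant in front of the logarithm (Theorem 1). Unless P = NP, the best ratio for each fixed $\omega$ is $1+\Theta(\ln\omega)$, and the unrestricted problem has no constant-factor approximation.
3. In the stochastic setting, we prove regularity for Poisson arrivals with i.i.d. monotone-hazard-rate (MHR) valuations (Theorem 3). This includes the Gaussian-Poisson model, whose regularity Zhao et al. checked numerically and left open. The problem becomes NP-hard if MHR is weakened to Myerson regularity, or if the Poisson count is replaced by a fixed count (Theorem 4).

**Related Works.** Ironing goes back to Myerson [1981]. Chen et al. [2017] attain the ironed optimum in ridesharing, but use randomized prices and infinitesimal drivers. Banerjee et al. [2016] and Elmachtoub and Shi [2026] give guarantees for queueing models with concave rewards. Ma et al. [2018] maximize welfare rather than revenue. Bhawalkar et al. [2021] obtain a constant factor for joint pricing and routing, where the objective is gross revenue under a time budget.

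Our algorithm borrows the idea of trading volume for margin on a logarithmic scale from envy-free pricing [Guruswami et al., 2005], particularly the use of LP duals with reduced capacities by Cheung and Swamy [2008]. Our lower bound starts from a four-query test in the style of Håstad [2001], Guruswami et al. [2002] and Holmerin [2002]. Its new ingredient is a recursive network analyzed by a martingale. A single stochastic arc is a price-setting newsvendor [Petruzzi and Dada, 1999], studied under Poisson demand by Schulte and Sachs [2020]. We are not aware of Theorem 3 in that literature.

## 2 Preliminaries

We use the model of Zhao et al. A *state* is a pair of a location and a time slot. An *arc* $(s,s')$ is admissible if the travel time, a positive integer, allows a driver to reach $s'$ from $s$. Driving it costs $c(s,s')\ge0$, with or without a rider. There are $N$ drivers with given initial states, and each may leave at any state. Drivers and orders are listed individually in the input.

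In the *deterministic setting*, each arc has orders with known valuations $v_1\ge v_2\ge\cdots$. Serving $n$ of them at a common price gives the reward $n(v_n-c(s,s'))$.

In the *stochastic setting*, an arc has a random number of orders with i.i.d. valuations, independent of that number. Let $X_p$ count the valuations that are at least $p$. Dispatching $n\le N$ drivers to these orders gives the reward $\rho(n)-c(s,s')n$, where
$$\rho(n)=\sup_{p\ge0}\;p\,\mathbb E\min\{n,X_p\}.$$
We take these values as finite and given. Section 5 discusses precision.

The *maximum revenue car dispatching* problem is to maximize the total reward minus the cost of empty driving. It is a circulation problem. Each arc has one edge for driving with a rider and one for driving empty. A source feeds the initial states, all states feed a sink, and the sink feeds the source. Since a driver may leave immediately, all flow lower bounds can be taken to be zero. Infinite capacities can be replaced by $N$.

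Thus we seek an integral circulation $0\le f_e\le u_e$ maximizing $\sum_er_e(f_e)$. In both settings,
$$r_e(0)=0\quad\text{and}\quad r_e(n)/n\text{ is non-increasing in }n\ge1.\tag{1}$$
We extend $r_e$ to $[0,u_e]$ by linear interpolation. An instance is *regular* if every $r_e$ is concave. An algorithm has *ratio* $\alpha$ if it earns at least $\mathrm{OPT}/\alpha$.

## 3 Maximum Revenue Car Dispatching without Regularity

In this section, we first define our measure of irregularity. We then state the negative result and present the algorithm that matches it.

**Definition 1 (Ironing width).** Let $\bar r_e$ be the least concave majorant of $r_e$ on $[0,u_e]$. A *contact point* is an integer $n$ with $\bar r_e(n)=r_e(n)$. An *ironed interval* $[a,b]$ joins two consecutive contact points with $b\ge a+2$. The *ironing width* $\omega$ is the largest $b/a$ over the ironed intervals of all edges, or $1$ if there are none.

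By (1), $r_e(n)\le nr_e(1)$, so $1$ is a contact point and always $a\ge1$. We have $\omega=1$ exactly when the instance is regular. In the deterministic setting, $\omega$ is at most the largest number of orders on one arc.

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that, for every fixed $w>1$, it is NP-hard to achieve ratio $1+\gamma\ln w$ on deterministic instances with $\omega\le w$.*

The proof is in Appendix A.1. For the positive result, we solve the ironed problem, scale the whole flow down by the best common factor, and round.

**Algorithm 1: Iron, Scale and Round**

1. Compute an integral circulation $\bar f$ maximizing $\sum_e\bar r_e(f_e)$, and let $U$ be its value. As in Zhao et al., split each non-linear edge into unit edges weighted by its marginal rewards, and solve a minimum cost circulation problem.
2. Find $t^*\in[0,1]$ maximizing $\Lambda(t)=\sum_er_e(t\bar f_e)$.
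3. Return an integral circulation maximizing $\sum_er_e(f_e)$ subject to $\lfloor t^*\bar f_e\rfloor\le f_e\le\lceil t^*\bar f_e\rceil$.

**Theorem 2.** *In either setting, Algorithm 1 runs in polynomial time and earns at least*
$$\frac{\omega-1}{\omega\ln\omega}\,U\;\ge\;\frac{\mathrm{OPT}}{1+\ln\omega},$$
*where the first fraction is read as $1$ when $\omega=1$.*

*Proof.* The running time is analyzed in Section 5. Each $r_e$ is affine on the range allowed in Step 3. That step is therefore a linear circulation problem with integral bounds, for which $t^*\bar f$ is feasible. By integrality, the output earns at least $\Lambda(t^*)$. Clearly $U\ge\mathrm{OPT}$. If $\omega=1$, then $\Lambda(1)=U$ and we are done. Assume $\omega>1$.

The flow $\bar f$ is also optimal among fractional circulations. By LP duality there are vertex potentials, with difference $\theta_e$ along edge $e$, such that $\bar f_e$ maximizes $\bar r_e(z)-\theta_ez$ over $[0,u_e]$. Call this maximum $\mu_e\ge0$, and put $\tilde r_e(z)=r_e(z)-\theta_ez$. Potential differences cancel on circulations, so
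$$U=\sum_e\mu_e,\qquad\Lambda(t)=\sum_e\tilde r_e(t\bar f_e).$$

Edges with $\bar f_e=0$ contribute zero to both sums. Fix an edge with $x=\bar f_e>0$. If $x$ is a contact point, set $a=b=x$. Otherwise let $[a,b]$ be the ironed interval containing $x$. On that interval $\bar r_e(z)-\theta_ez$ is affine and has an interior maximum, so it is constant. In both cases,
$$\tilde r_e(a)=\tilde r_e(b)=\mu_e,\qquad a\le x\le b\le\omega a.$$

The function $\tilde r_e$ also satisfies (1). Hence $\tilde r_e(z)\ge\mu_ez/a$ on $[0,a]$ and $\tilde r_e(z)\ge\mu_ez/b$ on $[0,b]$, first at integers and then by interpolation. It follows that
$$\int_{1/\omega}^1\tilde r_e(tx)\frac{dt}t\ge\mu_e\left(\int_{1/\omega}^{a/x}\frac xa\,dt+\int_{a/x}^1\frac xb\,dt\right)=\mu_e\left(1-\frac x{\omega a}+\frac{x-a}b\right)\ge\mu_e\left(1-\frac1\omega\right).$$
Summing over the edges gives $\Lambda(t^*)\ln\omega\ge(1-1/\omega)U$. Finally, $\ln\omega\le\omega-1$ implies $\omega\ln\omega/(\omega-1)\le1+\ln\omega$. ∎

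We remark that ironing alone can lose a factor linear in $\omega$. Let driving cost $2$ per time slot, and place two drivers at the start of two consecutive one-slot arcs. The first arc has $k\ge3$ orders valued $3,2,\dots,2$, and the second has two orders valued $2+2/k$. Then $\omega=k$. The ironed optimum sends both drivers along both arcs and actually earns $4/k$, whereas one driver earns more than $1$.

## 4 The Stochastic-Demand Setting

In this section, we show that regularity holds automatically for a standard class of demand distributions. A valuation $v$ is *MHR* if $\Pr[v\ge p]$ is log-concave in $p$. Gaussian, exponential, uniform and logistic valuations are all MHR.

**Theorem 3.** *If the number of orders on an arc is Poisson and their valuations are i.i.d. and MHR, then $\rho(n+1)+\rho(n-1)\le2\rho(n)$ for all $n\ge1$. If every arc has such demand, as in the Gaussian-Poisson model, then $\omega=1$ and Algorithm 1 returns an optimal plan.*

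Concavity is immediate at a fixed price, but the best price changes with $n$. We reduce to exponential demand. Write $\Theta_n(q)=\mathbb E\min\{n,\mathrm{Pois}(q)\}$.

**Lemma 1.** *Fix $A\in\mathbb R$ and let $J_n=\max_{q>0}(A-\ln q)\Theta_n(q)$. For $n\ge1$, the maximizer is the unique solution of $A=\ln q+\Theta_n(q)/(q\Theta_n'(q))$. The sequence $J_0,J_1,\dots$ is concave.*

Lemma 1 is proved in Appendix A.2.

*Proof of Theorem 3.* If the arrival rate is $\lambda$, then $X_p$ is Poisson with mean $q(p)=\lambda\Pr[v\ge p]$. We may assume $q(p)>0$ for some $p>0$, since otherwise $\rho\equiv0$. Fix $n\ge1$. The function $q$ is upper semicontinuous and decays at least exponentially, so $\rho(n)$ is attained at some $p^*>0$. Put
$$q^*=q(p^*),\qquad\pi=\frac{\Theta_n(q^*)}{q^*\Theta_n'(q^*)},\qquad B=\frac{p^*}\pi,\qquad A=\ln q^*+\pi.$$

We claim that $\ln q(p)\le A-p/B$ for all $p\ge0$. Suppose this fails at $p$. By log-concavity, for $\xi\in[0,1]$ the price $p_\xi=(1-\xi)p^*+\xi p$ earns at least $p_\xi\Theta_n\big((q^*)^{1-\xi}q(p)^\xi\big)$. This bound equals $\rho(n)$ at $\xi=0$. Its logarithmic derivative there is
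$$\frac{p-p^*}{p^*}+\frac{\ln q(p)-\ln q^*}\pi>0,$$
which contradicts the optimality of $p^*$.

The claim gives $\rho(j)\le BJ_j$ for every $j$. By Lemma 1, $q^*$ attains $J_n$, so $\rho(n)=BJ_n$. Therefore $\rho(n+1)+\rho(n-1)\le B(J_{n+1}+J_{n-1})\le2\rho(n)$. ∎

Neither hypothesis can be dropped. A valuation distribution is *Myerson-regular* if price times acceptance probability is concave as a function of the acceptance probability, with atoms allowed. The next theorem is proved in Appendix A.3.

**Theorem 4.** *Finding an optimal plan in the stochastic setting is NP-hard in each of the following cases, even with zero costs and one fixed demand distribution on all arcs that have demand:*

*(a) the number of orders is Poisson and the valuations are Myerson-regular;*

*(b) there are exactly four orders and the valuations are uniform on an interval.*

## 5 Computational Complexity Analysis

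Let $E$ be the edge set and $K$ the total capacity of the rider edges. Thus $K$ is the number of orders in the deterministic setting, and $K\le N|E|$ in the stochastic setting. The envelopes take linear time. Steps 1 and 3 are minimum cost circulations on $O(K+|E|)$ edges, solvable in strongly polynomial time [Tardos, 1985]. The function $\Lambda$ is piecewise linear with at most $K$ breakpoints, of the form $j/\bar f_e$. Step 2 therefore needs at most $K+2$ evaluations.

Under Theorem 3, approximate rewards suffice. Suppose we run Step 1 with unit-edge weights within $\varepsilon$ of the true marginal rewards. By concavity, the true reward of the resulting flow is at least the sum of the true marginals of the unit edges it uses. The loss is thus at most $2K\varepsilon$.

## 6 Conclusion

Unless P = NP, the approximability of maximum revenue car dispatching is $1+\Theta(\ln\omega)$ for each fixed ironing width $\omega$. Poisson demand with MHR valuations has $\omega=1$ and can be solved exactly. The best constant in front of $\ln\omega$ remains open. Our results concern the dispatching phase of Zhao et al. and do not address their re-allocation phase or their online learning algorithm.

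## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- S. Banerjee, D. Freund, T. Lykouris. Pricing and optimization in shared vehicle systems: An approximation framework. arXiv:1608.06819, 2016.
- K. Bhawalkar, K. Kollias, M. Purohit. Revenue maximization in transportation networks. *APPROX*, 2021.
- M. Chen, W. Shen, P. Tang, S. Zuo. An economic approach to vehicle dispatching for ride sharing. arXiv:1707.01625, 2017.
- M. Cheung, C. Swamy. Approximation algorithms for single-minded envy-free profit-maximization problems with limited supply. *FOCS*, 2008.
- A. Elmachtoub, J. Shi. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089, 2026.
- V. Guruswami, J. Håstad, M. Sudan. Hardness of approximate hypergraph coloring. *SIAM J. Comput.*, 2002.
- V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon, F. McSherry. On profit-maximizing envy-free pricing. *SODA*, 2005.
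- J. Håstad. Some optimal inapproximability results. *JACM*, 2001.
- J. Holmerin. Vertex cover on 4-regular hyper-graphs is hard to approximate within $2-\epsilon$. *STOC*, 2002.
- V. Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Inf. Process. Lett.*, 1991.
- T. Lewis, J. Thompson. Dispersive distributions, and the connection between dispersivity and strong unimodality. *J. Appl. Probab.*, 1981.
- H. Ma, F. Fang, D. Parkes. Spatio-temporal pricing for ridesharing platforms. arXiv:1801.04015, 2018.
- R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.
- N. Petruzzi, M. Dada. Pricing and the newsvendor problem: A review with extensions. *Oper. Res.*, 1999.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- I. Saunders, P. Moran. On the quantiles of the gamma and F distributions. *J. Appl. Probab.*, 1978.
- B. Schulte, A.-L. Sachs. The price-setting newsvendor with Poisson demand. *Eur. J. Oper. Res.*, 2020.
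- É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 1985.
- Z. Zhao, X. Chen, X. Zhang, Y. Zhou. Dynamic car dispatching and pricing: Revenue and fairness for ridesharing platforms. arXiv:2207.06318, 2022.

## A Omitted Proofs

Notation introduced in each subsection is local to it.

### A.1 Proof of Theorem 1

Consider a list of $m$ ordered 4-tuples of vertices, with repetitions allowed. Let $\nu(v)$ be the fraction of the $4m$ positions occupied by $v$, and let $\nu(I)=\sum_{v\in I}\nu(v)$. Let $\sigma(I)$ be the fraction of tuples lying entirely in $I$. The next lemma is a variant of the known hypergraph results cited in Section 1. We prove the form we need.

**Lemma 2.** *For each fixed $\beta=2^{-L}$ with integer $L\ge1$, it is NP-hard to distinguish the following cases.*

- *YES: some set $I$ has $\nu(I)=1/2$ and $\sigma(I)\le\beta$.*
- *NO: every set $I$ has $\sigma(I)\ge\nu(I)^4-\beta$.*

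*Proof.* A Label Cover instance is a left-regular bipartite graph with maps $\pi_{uv}:\Sigma\to\Sigma'$ on its edges. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of the right vertex $v$ to that of the left vertex $u$. For every fixed $\eta>0$ and suitable fixed alphabets, it is NP-hard to distinguish satisfiable instances from those in which at most an $\eta$ fraction of edges can be satisfied [Arora et al., 1998; Raz, 1998]. Take $\eta=\beta^3$.

Our vertices are the pairs $(v,y)$ with $v$ a right vertex and $y\in\{\pm1\}^\Sigma$. Choose a uniform left vertex $u$ and independent uniform neighbors $v,v'$. Choose uniform $x\in\{\pm1\}^{\Sigma'}$ and $y,y'\in\{\pm1\}^\Sigma$. Choose $z,z'\in\{\pm1\}^\Sigma$ with coordinates independently equal to $-1$ with probability $\beta/2$. With coordinatewise products, output
$$(v,y),\quad(v,\,yz(x\circ\pi_{uv})),\quad(v',y'),\quad(v',\,-y'z'(x\circ\pi_{uv'})).$$
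A list of polynomial length represents this distribution exactly.

Given a satisfying labeling $\ell$, let $I=\{(v,y):y_{\ell(v)}=1\}$. Then $\nu(I)=1/2$. The four relevant coordinates have product $-z_{\ell(v)}z'_{\ell(v')}$, so $\sigma(I)\le\beta$.

For soundness, fix $I$ and let $A_v(y)$ be the indicator of $(v,y)\in I$. For $\alpha\subseteq\Sigma$, let $\pi^\oplus(\alpha)$ be the set of labels with an odd number of preimages in $\alpha$. Fourier expansion gives
$$\sigma(I)=\mathbb E_{u,v,v'}\sum_{\pi^\oplus_{uv}(\alpha)=\pi^\oplus_{uv'}(\alpha')}(-1)^{|\alpha'|}(1-\beta)^{|\alpha|+|\alpha'|}\hat A_v(\alpha)^2\hat A_{v'}(\alpha')^2.$$
By Jensen's inequality, the term $\alpha=\alpha'=\emptyset$ contributes at least $\nu(I)^4$. In a negative term $|\alpha'|$ is odd, so the common set $\pi^\oplus$ is nonempty and $\pi_{uv}(\alpha)$ meets $\pi_{uv'}(\alpha')$.

Label each $v$ by drawing $\alpha$ with probability $\hat A_v(\alpha)^2$ and taking a uniform element of it. Use an arbitrary label for $\alpha=\emptyset$ and for any leftover probability. Label $u$ by projecting an independent such draw from a random neighbor. Since $1/j\ge\beta(1-\beta)^j$, the expected fraction of satisfied edges is at least $\beta^2$ times the absolute total of the negative terms. That total is therefore at most $\eta/\beta^2=\beta$. ∎

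**Lemma 3.** *For each fixed integer $L\ge24$, ratio $L/24$ is NP-hard on deterministic instances with $\omega\le2^{L+2}$.*

*Proof.* Take an instance of Lemma 2 and discard unused vertices. Let $d=LR$, where the integer $R$ will depend only on $L$. Let $a_1,\dots,a_d$ cycle through $2^{-1},\dots,2^{-L}$. Put $N_j=2^{L+2}m^j$ and $B=d2^L+1$.

*Construction.* All travel times are one, and every arc costs $3B$ per elapsed time slot. An order with *bonus* $b$ has valuation $3B+b$. Each state below has its own location, and only the listed arcs have orders.

A block of depth $0$ has $N_0$ drivers at a state at time $0$. One arc leads from there to the block's *exit* at time $1$, with $N_0$ orders of bonus $-B$.

A block of depth $j\ge1$ contains $m$ disjoint blocks of depth $j-1$, one *child* per tuple. It also has a state for each vertex $v$ and an extra state $*$, all at time $2j$, and an exit at time $2j+1$. Its new arcs are as follows.

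- The exit of each child is joined to $*$ and to each vertex of its tuple. Each such arc has $N_{j-1}$ orders of bonus $0$.
- The state $*$ is joined to the exit, with $\beta N_j$ orders of bonus $0$.
- Each $v$ is joined to the exit by a *vertex arc* with $4\nu(v)N_j$ orders. Of these, $a_j\nu(v)N_j$ have bonus $1/a_j$ and the rest have bonus $0$.

The instance is one block of depth $d$, followed by a final one-slot arc with $N_d$ orders of bonus $B$. All counts are integers, and the size is polynomial for fixed $L$.

A vertex arc with load $n$ earns $n/a_j$ if $n\le a_j\nu(v)N_j$, and $0$ otherwise. All other rewards are linear. Hence $\omega\le\max_j4/a_j=2^{L+2}$.

A driver collects less than $B$ on vertex arcs. So a driver who ever drives empty, or who moves but does not take the final arc, contributes negatively. Letting such a driver leave at the start does not lower any price. We may thus assume that every moving driver carries riders all the way to the end, and the bonuses $\pm B$ cancel.

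Define the *gain* of a depth-$j$ block as the reward on its own vertex arcs divided by $N_j$. There are $m^{d-j}$ such blocks, so
$$\text{revenue}=N_d\sum_{j=1}^d(\text{average gain at depth }j).\tag{2}$$

*YES case.* Move all drivers. At depth $j$, each child sends $a_jN_{j-1}/4$ drivers to each position of its tuple that lies in $I$. It sends the rest to a vertex of its tuple outside $I$, or to $*$ if there is none. At most $\beta N_j$ drivers reach $*$, and at most $4m\nu(v)N_{j-1}=4\nu(v)N_j$ reach $v$, so the plan is feasible. Each $v\in I$ receives exactly $a_j\nu(v)N_j$ drivers. Every gain is at least $1/2$, and the revenue is at least $N_dLR/2$.

*NO case.* Fix a plan and a block of depth $j\ge1$. Let $t$ be the fraction of its drivers that move, and let $t^{(h)}$ be this fraction for child $h$. Then $t$ is the average of the $t^{(h)}$. Let $\Delta$ be the average of $|t^{(h)}-t|$.

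Let $I$ be the set of vertices with load at most $a_j\nu(v)N_j$. The gain is at most $\min\{t/a_j,\nu(I)\}$. Children whose tuples lie in $I$ send all their moving drivers through $I\cup\{*\}$, which carries at most $2a_jN_j$ drivers. Hence $\sigma(I)t-\Delta\le2a_j$. If $t\ge a_j$, this gives
$$\nu(I)^4\le\beta+\sigma(I)\le3a_j/t+2^L\Delta.$$
Put $\psi(z)=\min\{z,(3/z)^{1/4}\}$, with $\psi(0)=0$. Since $\psi(z)=z$ for $z\le1$, we obtain for every $t$
$$\text{gain}\le\psi(t/a_j)+(2^L\Delta)^{1/4}.\tag{3}$$
The function $\psi$ is 1-Lipschitz. Summing geometric series on either side of its peak at $3^{1/5}$ gives
$$\sum_{\ell=1}^L\psi(2^\ell t)\le3^{1/5}\left(2+\frac1{1-2^{-1/4}}\right)<11.\tag{4}$$

Now descend from the top block through uniformly random children, and let $t_j$ be the moving fraction at depth $j$. The sequence $t_d,\dots,t_0$ is a martingale in $[0,1]$. Its increments are orthogonal, so $\sum_j\mathbb E(t_j-t_{j-1})^2\le1$. By Cauchy–Schwarz,
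$$\sum_j\mathbb E\Delta_j=\sum_j\mathbb E|t_j-t_{j-1}|\le\sqrt d.$$

Split the depths into $R$ runs of $L$ consecutive values. In each run, replace every $t_j$ by the first one, so that (4) applies. This changes $\sum_j\psi(t_j/a_j)$ by at most $L2^L\sum_j|t_j-t_{j-1}|$. Using (2), (3) and Jensen's inequality, we get
$$\text{revenue}/N_d\le11R+L2^L\sqrt d+2^{L/4}d^{7/8}.$$
Since $d=LR$, this is less than $12R$ once $R$ is large enough in terms of $L$. An algorithm with ratio $L/24$ would therefore distinguish the two cases. ∎

For small widths we use a simpler *triple network*. Given a family $\mathcal C$ of three-element sets and an integer $a\ge1$, create a location for each element, a location for each triple, and a destination. Travel takes one slot from an element to a triple containing it, and from a triple to the destination. All other travel takes two slots, and all costs are zero.

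Place one driver at each element at time $0$, and $a$ drivers at each triple at time $1$. Orders exist only from a triple at time $1$ to the destination at time $2$. A triple $C$ then has $a+j_C$ drivers available, where $j_C\le3$ counts the element drivers sent to it. The triples with $j_C=3$ are disjoint.

*Proof of Theorem 1.* For $w\ge2^{60}$, Lemma 3 with $L=\lfloor\log_2w\rfloor-2$ gives hardness of ratio $1+(\log_2w)/48$.

Let $1<w<2^{60}$. Suppose each element lies in at most three triples, and let $P$ be the maximum number of disjoint triples. A greedy choice shows $P\ge|\mathcal C|/7$. For an absolute $\varepsilon_0>0$, finding $(1-\varepsilon_0)P$ disjoint triples in such a family is NP-hard [Kann, 1991; Arora et al., 1998].

Use the triple network with $a=\lceil3/(w-1)\rceil$. Give each triple $a$ orders valued $1$ and three orders valued $a/(a+2)$. Then $\omega\le(a+3)/a\le w$. A triple earns $a+a/(a+2)$ if all its orders are served, and at most $a$ otherwise. Hence $\mathrm{OPT}=a|\mathcal C|+Pa/(a+2)$.

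A plan with ratio $1+\xi$ therefore yields $P'$ disjoint triples with
$$P-P'\le\xi\big((a+2)|\mathcal C|+P\big)\le22a\xi P.$$
So ratio $1+\varepsilon_0/(22a)$ is NP-hard. Finally, $1/a\ge(w-1)/(w+2)\ge(\ln w)/(2^{60}+2)$. ∎

### A.2 Proof of Lemma 1

We add the $k$-th driver with probability $t$, and compare its marginal value with that of the $(k+1)$-st driver at the same $t$.

Let $X\sim\mathrm{Pois}(q)$ and $k\ge1$, and let $\Gamma_k$ be a sum of $k$ independent unit exponentials. Its distribution function is $G_k(q)=\Pr[X\ge k]$, and its density is $g_k(q)=\Pr[X=k-1]$. Put $F_k=1-G_k$. Then
$$\Theta_k-\Theta_{k-1}=G_k,\qquad\Theta_k'=F_k,\qquad\Theta_k(q)=\mathbb E\min\{q,\Gamma_k\}.$$

We omit the index $k$ when possible, and a dot denotes $q\,d/dq$. Define
$$m=\mathbb E[X\mid X<k],\qquad i=k-1-m\ge0,\qquad\ell=q-m=qg/F.$$
Then $\Theta_{k-1}=m+Gi$ and $\Theta_k=m+G(i+1)\le q$. Differentiating $\ell$ gives $\dot\ell=\ell(1+i)$, so $\dot m=m-\ell i$. Also $\dot m=\mathrm{Var}(X\mid X<k)\ge0$. Thus
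$$G(i+1)\le\ell,\qquad\ell i\le m.\tag{5}$$

Fix $t\in(0,1]$ and put $\tau=1-t$. Define
$$H=\Theta_{k-1}+tG=m+G(i+t),\qquad y=m+t\ell=tq+\tau m,\qquad\kappa=H/y.$$
We have $\dot H=q(F-\tau g)=Fy$. Set $\pi=H/\dot H=\kappa/F$ and $\Psi=\ln q+\kappa$. Since $H=t\Theta_k+\tau\Theta_{k-1}\le y+\tau Gi$,
$$\kappa\le1+\tau Gi/y.\tag{6}$$

**Lemma 4.** *The functions $\Psi_k$ and $\pi_k$ are non-decreasing in $q$, and $\pi_{k+1}(q)\le\pi_k(q)$.*

*Proof.* We have $\dot y=tq+\tau\dot m=y-\tau\ell i$. By (5), $0\le\dot y/y\le1-\tau Gi/y$. Together with (6), this gives $\dot\kappa=F-\kappa\dot y/y\ge F-1=-G$. Hence $\dot\Psi\ge0$.

Since $\ell\ge G$, we have $H\ell\ge(m+tG)\ell\ge Gy$, that is, $\kappa\ell\ge G$. Therefore $\dot\pi=(\dot\kappa+\kappa\ell)/F\ge0$.

Finally, $\partial\kappa/\partial t=(G-\kappa\ell)/y\le0$, so $\pi$ is non-increasing in $t$. The value of $\pi_k$ at $t=1$ is the limit of $\pi_{k+1}$ as $t\to0$. This proves the last assertion. ∎

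Let $\Phi=G_{k+1}^{-1}\circ G_k$, so that $\Phi(\Gamma_k)$ is distributed as $\Gamma_{k+1}$. The next fact is classical [Saunders and Moran, 1978; Lewis and Thompson, 1981].

**Lemma 5.** *For all $x>0$, we have $1\le\Phi'(x)\le\Phi(x)/x$.*

*Proof.* Let $Y$ have a log-concave density $h$ and distribution function $W$, and let $Z$ be independent of $Y$. The function $D=h\circ W^{-1}$, extended by zero at $0$ and $1$, is concave. By Jensen's inequality, the density of $Y+Z$ at $x$ is $\mathbb E\,D(W(x-Z))\le D(\Pr[Y+Z\le x])$. So adding $Z$ does not increase the density at any given quantile.

Apply this to $\Gamma_{k+1}\overset d=\Gamma_k+\mathrm{Exp}(1)$ and to $\ln\Gamma_k\overset d=\ln\Gamma_{k+1}+\ln\mathrm{Beta}(k,1)$. We obtain $g_{k+1}(\Phi(x))\le g_k(x)$ and $xg_k(x)\le\Phi(x)g_{k+1}(\Phi(x))$. Now use $\Phi'(x)=g_k(x)/g_{k+1}(\Phi(x))$. ∎

**Lemma 6.** *For $k\ge2$ and $q>0$, either $Giq\le m^2$ or $Gi(m+1)\le m^2$.*

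*Proof.* If $i\ge1$, then (5) gives $G\le Gi\le m/2$. Hence $Giq=G\cdot\ell i+Gi\cdot m\le m^2$. Now assume $i<1$.

- If $k\ge4$, then $m>2$, so $Gi(m+1)\le m+1\le m^2$.
- If $k=3$, then $m=2-i>1$. For $q\le5/2$ we have $G\le1-\frac{53}8e^{-5/2}<\frac12$, so $Gi(m+1)\le m^2$. For $q>5/2$ we have $m\ge m(5/2)=70/53>1.3$, so $i(m+1)=(2-m)(m+1)<1.61<m^2$.
- If $k=2$, then $m=q/(1+q)$, $i=1/(1+q)$ and $F=(1+q)e^{-q}$. The first alternative is equivalent to $e^{q/2}\le1+q$. This holds for $q\le5/2$ by convexity, since $e^{5/4}<7/2$. For $q>5/2$, the second alternative follows from $2q+1\le q^2$. ∎

**Lemma 7.** *For all $q>0$, we have $\Psi_{k+1}(\Phi(q))\ge\Psi_k(q)$.*

*Proof.* A superscript $+$ denotes evaluation at index $k+1$ and at $q^+=\Phi(q)$. Thus $G^+=G$ and $F^+=F$. Put $\delta=q^+-q>0$ and $\epsilon=m^+-m$. Lemma 5 has three consequences.

First, $\ell^+=\ell q^+/(q\Phi'(q))$ lies between $\ell$ and $\ell q^+/q$. Hence $\epsilon\le\delta$ and $m^+\ge mq^+/q$, and in particular $\epsilon\ge0$.

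Second, $\mathbb E\max\{\Gamma_k-q,0\}=k-\Theta_k=F(i+1)$. Since $\Phi$ expands distances, $i^+\ge i$. Hence $\epsilon\le1$.

Third, $\Phi(x)-x\le\delta\max\{1,x/q\}$ for all $x>0$. Taking expectations at $x=\Gamma_k$ gives $1\le\delta(1+F(i+1)/q)$. Hence
$$q^+/\delta\le q+1+F(i+1).\tag{7}$$

We claim that, for $k\ge2$,
$$\frac{Gi\,\epsilon}{m\,m^+}\le\frac\delta{q^+}.\tag{8}$$
If $Giq\le m^2$, this follows from $\epsilon\le\delta$ and $m^+\ge mq^+/q$. Otherwise $Gi(m+1)\le m^2$ by Lemma 6. Then (7) and (5) give
$$Gi\,q^+/\delta\le G\cdot\ell i+Gi(m+1)+F\cdot Gi(i+1)\le Gm+m^2+Fm=m(m+1).$$
Since $\epsilon\le1$ implies $\epsilon/m^+\le1/(m+1)$, we again obtain (8).

For $k\ge2$, the inequality $q^+/q\le m^+/m$ gives $0\le(y^+-y)/y\le\epsilon/m$. By (6) and (8),
$$(\kappa-1)(y^+-y)\le\tau\delta m^+/q^+.$$
This also holds for $k=1$, where $i=0$ and so $\kappa\le1$.

From $H=Fm+(k-\tau)G$ we get $H^+-H=F\epsilon+G\ge\epsilon$. Also $y^+-y=t\delta+\tau\epsilon$. Therefore
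$$y^+(\kappa-\kappa^+)=\kappa(y^+-y)-(H^+-H)\le\frac{\tau\delta m^+}{q^+}+t\delta=\frac{y^+\delta}{q^+}.$$
Thus $\kappa-\kappa^+\le\delta/q^+\le\ln(q^+/q)$. ∎

*Proof of Lemma 1.* The derivative of $(A-\ln q)H_k(q)$ with respect to $\ln q$ is $\dot H_k\,(A-\ln q-\pi_k)$. By Lemma 4, $\ln q+\pi_k$ increases strictly from $-\infty$ to $\infty$. So the unique maximizer $q_k=q_k(t)$ solves $A-\ln q_k=\pi_k(q_k)>0$, and $q_{k+1}\ge q_k$. Taking $t=1$ proves the first assertion.

As a function of $t\in[0,1]$, the maximum value is convex and Lipschitz, and it runs from $J_{k-1}$ to $J_k$. A subgradient at $t>0$ is
$$M_k(t)=(A-\ln q_k)G_k(q_k)=\pi_k(q_k)-\kappa_k(q_k)=A-\Psi_k(q_k).$$
Hence $J_k-J_{k-1}=\int_0^1M_k(t)\,dt$, and it suffices to prove $M_{k+1}(t)\le M_k(t)$.

If $q_{k+1}\le\Phi(q_k)$, then $G_{k+1}(q_{k+1})\le G_k(q_k)$. Both positive factors in the first expression for $M$ then weakly decrease. Otherwise, Lemmas 4 and 7 give
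$$\Psi_{k+1}(q_{k+1})\ge\Psi_{k+1}(\Phi(q_k))\ge\Psi_k(q_k),$$
and the last expression for $M$ gives the conclusion. ∎

### A.3 Proof of Theorem 4

Suppose that a fixed demand distribution satisfies
$$\rho(1+j)-\rho(1)<\tfrac j3\big(\rho(4)-\rho(1)\big)\qquad(j=1,2).\tag{9}$$
Since $\rho$ is non-decreasing, this forces $\rho(4)>\rho(1)$. Give every triple this demand in the triple network with $a=1$ and $n$ elements. The best revenue for a given assignment of element drivers is
$$\sum_C\rho(1+j_C)\le|\mathcal C|\rho(1)+\tfrac n3\big(\rho(4)-\rho(1)\big).$$
Equality holds exactly when all element drivers are used and every $j_C$ is $0$ or $3$. An optimal plan therefore decides Exact Cover by 3-Sets, which is NP-complete. It remains to satisfy (9) in each case.

**(a)** Let the arrival rate be a small constant $\varepsilon\le1/10$. Let the valuation be $\varepsilon^3+1/\max\{Z,\varepsilon^5\}$, with $Z$ uniform on $[0,\varepsilon]$. At acceptance rate $q$, price times rate is $\varepsilon^3q+\min\{1,q/\varepsilon^5\}$. This is concave, so the distribution is Myerson-regular. Moreover,
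$$\rho(k)=\max_{\varepsilon^5\le q\le\varepsilon}(1+\varepsilon^3q)\,\Theta_k(q)/q.$$
For $X\sim\mathrm{Pois}(q)$, the bounds $\mathbf 1_{X=k+1}\le\max\{X-k,0\}\le\binom X{k+1}$ give
$$\frac{q^ke^{-q}}{(k+1)!}\le1-\frac{\Theta_k(q)}q\le\frac{q^k}{(k+1)!}.$$
Taking $q=\varepsilon^5$ gives $\rho(1)\ge1-\varepsilon^5$, and taking $q=\varepsilon$ gives $\rho(4)\ge1+\varepsilon^4/2$. On the other hand,
$$\rho(1)\le\rho(2)\le\rho(3)\le1+\max_{q\ge0}\left(\varepsilon^3q-q^3/27\right)=1+2\varepsilon^{9/2}.$$
So (9) holds for small enough $\varepsilon$.

**(b)** Let the four valuations be uniform on $[A,A+1]$ for a large constant $A$. Write $\rho(k)=kA+\phi_k$ for $k\le4$. The price $A$ shows $\phi_4\ge0$. At price $A+x$ with $x\in[0,1]$, each rider declines with probability $x$. Choosing $x=(2A+2)^{-1/3}$ gives
$$\phi_1\ge x-(A+1)x^4=\tfrac12(2A+2)^{-1/3}.$$
For $k=2,3$, the expected number of sales is at most $k-x^3$. Hence $\phi_k\le\max_{x\ge0}(3x-Ax^3)\le3\sqrt{3/A}$. For large $A$ we obtain $\phi_{1+j}<(1-j/3)\phi_1$ for $j=1,2$, which implies (9). ∎
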